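# Sparsity of Frame Minimizers and Resolution-Independent Convergence of Iterated Frame Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether $\ell_1$ denoising with a redundant Parseval frame produces sparse frame coefficients. If the rows of the Gram matrix are uniformly bounded in $\ell_q$ for some $q<1$, we show that the coefficients of the minimizer lie in $\ell_{1-\delta}$ for an explicit $\delta>0$, whatever the data. As a consequence, the dual error of iterated frame shrinkage, a special alternating split Bregman algorithm, is $O(k^{-\delta})$ uniformly in the dimension and the regularization parameter. For fixed $q$, the exponent has the optimal order in the localization constant. For a fixed two-dimensional filter bank the rate improves to $O(k^{-1}\log^2k)$. For the fully undecimated transform with compactly supported $C^{1,\gamma}$ wavelets and exactly $r$ vanishing moments, the best uniform exponent is positive but at most $(r-1)/(r+1)$. For finitely many translates of such a basis on $\mathbb R^2$, the minimizer and all iterates are near minimizers of the Rudin-Osher-Fatemi functional. For Haar wavelets the minimizer need not be one.

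**Keywords** Parseval frames · frame shrinkage · alternating split Bregman algorithm · sparsity · near minimizers · image denoising

## 1 Introduction

A standard way to denoise an image $f$ is to compute

$$\hat u=\operatorname*{argmin}_u\ \mathcal F(u),\qquad \mathcal F(u):=\tfrac12\|u-f\|^2+\lambda\|Wu\|_1,\tag{1}$$

where $W$ is a wavelet transform. If $W$ is orthogonal, one shrinkage step solves (1), and $W\hat u$ has at most $\|f\|^2/\lambda^2$ nonzero entries. Moreover, $\hat u$ minimizes the functional of Rudin et al (1992) up to a constant factor, see (Cohen et al 1999; Bechler et al 2007).

To avoid artifacts, Setzer (2011) considered (1) for an undecimated transform, i.e., for a *Parseval frame*. He showed that the alternating split Bregman method and forward-backward splitting, both with step length one, then become the same algorithm, called *iterated frame shrinkage*. We ask what remains of the above properties after this change. Is the limit still sparse? Can it be approximated in a number of steps which does not grow with the image size? Is it still a near minimizer for total variation denoising?

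Exact sparsity cannot be expected. For a frame in general position in $\mathbb R^N$, a nonzero vector has fewer than $N$ vanishing coefficients, cf. (Nam et al 2013). Recovery results for the analysis Lasso, e.g., (Lin and Li 2014), bound the error by the $\ell_1$ tail of the unknown signal. They do not show that the minimizer is compressible beyond $\ell_1$.

The convergence theory has a related gap. Beck and Teboulle (2009) bound the dual error by $\|\hat b\|_2^2/(2k)$, but every nonzero entry of $W\hat u$ contributes $\lambda^2$ to the squared norm of the dual solution $\hat b$. Chambolle and Tovey (2022) obtain rates without a solution in the Hilbert space, provided that a suitable minimizing sequence is known. For the dual of (1), finding such a sequence is the main difficulty.

In the first part of this paper, we treat *localized frames*, cf. (Gröchenig 2004), whose Gram matrix has uniformly $q$-summable rows for some $q<1$. We prove that $W\hat u$ is summable with an exponent below one and deduce dimension-free convergence rates. An example shows that, for fixed $q$, our exponent has the right order. The argument is a sequence space analogue of the self-improvement of integrability in (Gehring 1973). We borrow the idea of testing with a perturbed power of the solution from Iwaniec and Sbordone (1994). Our basic estimate is in the spirit of the commutator estimates of Jawerth et al (1986).

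In the second part, we turn to images. We derive a nearly $O(1/k)$ rate for a fixed number of levels and show that this is impossible, uniformly in the resolution, when all levels of a smooth wavelet transform are used. Finally, we extend the near minimizer property from one smooth wavelet basis on $\mathbb R^2$ to any finite family of its translates.

## 2 Frame shrinkage for localized frames

Let $(\psi_i)_{i\in\Xi_l}$, $l=1,\dots,L$, be countable Parseval frames of a real Hilbert space $H$ with analysis operators $W_l$. The case $L=1$ is that of an arbitrary Parseval frame, while $L>1$ is convenient for cycle spinning (Coifman and Donoho 1995). On the disjoint union $\Xi$ of the index sets we use the weight $1/L$:

$$\sum\nolimits':=\frac1L\sum,\qquad \mu(S):=\frac{\#S}{L},\qquad \langle x,y\rangle:=\sum\nolimits'x_iy_i,\qquad \|x\|_p^p:=\sum\nolimits'|x_i|^p,$$

where $0^0:=0$. We set $Wu:=(\langle u,\psi_i\rangle)_{i\in\Xi}$. If $x_l$ denotes the restriction of $x$ to $\Xi_l$, then $W^*x=\frac1L\sum_lW_l^*x_l$ and $W^*W=I$. Thus $P:=WW^*$ and $Q:=I-P$ are orthogonal projections. In unweighted notation, we are working with the frame $(\psi_i/\sqrt L)$ and the threshold $\lambda/\sqrt L$.

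We write $T_t$ for componentwise truncation to $[-t,t]$ and $S_t:=I-T_t$ for soft shrinkage. Dividing $f$ by $\lambda$, we may assume $\lambda=1$ in all proofs.

### 2.1 The algorithm and the dual problem

**Algorithm (Iterated Frame Shrinkage)**
Initialization: $u^{(0)}:=f$, $b^{(0)}:=0$. For $k\ge1$ compute

$$\begin{aligned}d^{(k)}&:=S_\lambda(b^{(k-1)}+Wu^{(k-1)}),\\ b^{(k)}&:=b^{(k-1)}+Wu^{(k-1)}-d^{(k)},\\ u^{(k)}&:=W^*d^{(k)}.\end{aligned}$$

By induction, $u^{(k)}=f-W^*b^{(k)}$ and $b^{(k)}=T_\lambda(Qb^{(k-1)}+Wf)$, cf. (Setzer 2011, Proposition 2). In particular, $\eta_k:=\|b^{(k)}-b^{(k-1)}\|_2$ is nonincreasing.

Let $B:=\{b\in\ell_2:\|b\|_\infty\le\lambda\}$. Since $\lambda\|W\cdot\|_1$ is the support function of $W^*B$, the vector $f-\hat u$ is the projection of $f$ onto the closure of $W^*B$, and $\langle f-\hat u,\hat u\rangle=\lambda\|W\hat u\|_1$. Hence the *dual error*

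$$\begin{aligned}\mathcal E(b)&:=\tfrac12\|f-W^*b\|^2-\tfrac12\|\hat u\|^2\\&=\tfrac12\|f-W^*b-\hat u\|^2+\big(\lambda\|W\hat u\|_1-\langle b,W\hat u\rangle\big)\end{aligned}\tag{2}$$

has infimum zero on $B$, where both terms in the last line are nonnegative. The infimum need not be attained.

Put $e_k:=\mathcal E(b^{(k)})$. The algorithm is the projected gradient method for $\mathcal E$ with step length one. It therefore satisfies, for all $b\in B$,

$$e_k+\tfrac12\|b^{(k)}-b\|_2^2\le\mathcal E(b)+\tfrac12\|b^{(k-1)}-b\|_2^2,\tag{3}$$

see (Beck and Teboulle 2009, Lemma 2.3). Taking $b=b^{(k-1)}$ gives $\eta_k^2\le2(e_{k-1}-e_k)$. Summing (3) then yields

$$e_k\le\varphi(1/k),\qquad \varphi(\tau):=\min_{b\in B}\{\mathcal E(b)+\tfrac\tau2\|b\|_2^2\}.\tag{4}$$

For $\tau>0$, the minimizer $b_\tau$ is characterized by

$$b_\tau=T_\lambda(Wu_\tau/\tau),\qquad u_\tau:=f-W^*b_\tau.\tag{5}$$

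As $\tau\to0$, we have $\varphi(\tau)\to0$, and so $u_\tau\to\hat u$ by (2). Iterating $\varphi(\tau)\le\varphi(\tau/2)+\frac\tau4\|b_{\tau/2}\|_2^2$, we obtain

$$\varphi(\tau)\le\tfrac12\sum_{j\ge1}\tau_j\|b_{\tau_j}\|_2^2,\qquad\tau_j:=2^{-j}\tau.\tag{6}$$

Thus bounds for $b_\tau$ give convergence rates. Conversely, a rate restricts the growth of the iterates.

**Lemma 1** *Let $0<\alpha<1$. If $\eta_1^2\le R$ and $e_k\le Rk^{-\alpha}$ for all $k\ge1$, then $\eta_k^2\le12Rk^{-1-\alpha}$ and $\|b^{(k)}\|_2^2\le C_\alpha Rk^{1-\alpha}$.*

**Proof:** For $k\ge2$, monotonicity of $\eta_k$ gives $\frac k2\eta_k^2\le2e_{\lfloor k/2\rfloor}$. The second bound follows from $\|b^{(k)}\|_2\le\eta_1+\dots+\eta_k$. ∎

### 2.2 Localized frames

For $0\le q<1$ and $A\ge1$, we call the frame *$(q,A)$-localized* if

$$\|W\psi_i\|_q^q\le A^{2-q}\qquad\text{for all }i\in\Xi.\tag{7}$$

For $q=0$ and $L=1$, this says that each row of the Gram matrix has at most $A^2$ nonzero entries. Throughout Sections 2.2–2.4 we assume (7), and $C$ denotes constants which depend only on $q$ and $A$.

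We count the significant coefficients by

$$N_t(x):=\sum\nolimits'\omega(|x_i|/t),\qquad\omega(y):=\min\{y^2,y^q\}.$$

The three numbers $\mu\{|x_i|>t\}$, $t^{-2}\|T_tx\|_2^2$ and $t^{-q}\|S_tx\|_q^q$ are at most $N_t(x)$. Since $\sqrt\omega$ is 1-Lipschitz, we also have

$$N_1(x)\le2N_1(x')+2\|x-x'\|_2^2.\tag{8}$$

The data will enter our estimates only through

$$s:=N_\lambda(Wf)\le\|f\|^2/\lambda^2.$$

Shrinkage does not preserve the range $\mathcal R(W)$. The next lemma measures the defect in $\ell_1$.

**Lemma 2** *Let $\theta:=1/(2-q)$. Every finitely supported $y$ satisfies*

$$\|Qy\|_1\le2A\,(\|y\|_q^q)^\theta\,(\|Qy\|_2^2)^{1-\theta}.\tag{9}$$

*Consequently, for $x\in\mathcal R(W)$, $t>0$ and $b\in\ell_2$ with $\|b\|_\infty\le1$,*

$$\langle b,T_tx\rangle\le t\|W^*b\|\sqrt{N_t(x)}+2A\,tN_t(x).\tag{10}$$

**Proof:** Put $z:=Qy$. Since $y-z\in\mathcal R(W)$ and $W_l^*W_l=I$, we have

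$$z^l:=y-WW_l^*y_l=z-WW_l^*z_l,\qquad \frac1L\sum_lz^l=z.$$

The first representation and (7) show that the mean of $\|z^l\|_q^q$ over $l$ is at most $(1+A^{2-q})\|y\|_q^q\le 2A^{2-q}\|y\|_q^q$. The second one and $z\perp\mathcal R(W)$ show that the mean of $\|z^l\|_2^2$ is at most $2\|z\|_2^2$. As $q\theta+2(1-\theta)=1$, Hölder's inequality in $(l,i)$ bounds the mean of $\|z^l\|_1$ by the right-hand side of (9). This proves (9).

If $x\in\mathcal R(W)$, then $QT_tx=-QS_tx$, and $S_tx$ is finitely supported. Hence (9) gives $\|QT_tx\|_1\le2AtN_t(x)$. Together with $\langle b,PT_tx\rangle\le\|W^*b\|\,\|T_tx\|_2$, this proves (10). ∎

**Lemma 3** *Let $\lambda=1$ and $\Omega:=\{i:|(Wf)_i|>1\}$. For $b\in B$, $z\in\ell_2$ and $d:=W(f-W^*b)+z$, it holds that*

$$\|d-S_1Wf\|_2\le\|W^*b\|+\sqrt s+\|z\|_2,\tag{11}$$

$$\tfrac12\|W^*b\|^2+\sum\nolimits'_{i\notin\Omega}b_id_i\le(2A+3)s+\sqrt s\,\|z\|_2+\langle b,z\rangle.\tag{12}$$

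**Proof:** Put $c:=Wf$ and $\varrho:=\|W^*b\|$. The identity $d-S_1c=T_1c-Pb+z$ gives (11). It also gives

$$\varrho^2=\langle b,T_1c\rangle+\langle b,S_1c-d\rangle+\langle b,z\rangle.$$

By (10), the first term is at most $\sqrt s\varrho+2As$. Since $\mu(\Omega)\le s$ and $S_1c$ vanishes outside $\Omega$, the second term is at most

$$\sqrt s\,(\varrho+\sqrt s+\|z\|_2)-\sum\nolimits'_{i\notin\Omega}b_id_i.$$

Now use $2\sqrt s\varrho\le\frac12\varrho^2+2s$. ∎

### 2.3 Sparsity of the minimizer

The small coefficients of $f$ are only square summable. Our main result states that those of $\hat u$ are better than summable.

**Theorem 1 (Sparsity)** *Let the frame be $(q,A)$-localized and*

$$\delta:=\frac{1-q}{18A}.$$

*Then, for all $f\in H$ and $\lambda>0$, the coefficients $\hat d:=W\hat u$ satisfy*

$$\sum\nolimits'\min\big\{|\hat d_i/\lambda|^{1-\delta},\,|\hat d_i/\lambda|^q\big\}\le Cs.\tag{13}$$

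*In particular, $\|W\hat u\|_p^p\le C\lambda^{p-2}\|f\|^2$ for $p=1-\delta$. Furthermore,*

$$\|b_\tau\|_2^2\le C\lambda^2s\,\tau^{\delta-1},\qquad0<\tau\le1.\tag{14}$$

**Proof:** 1. Fix $0<\tau\le1$ and put $b:=b_\tau$, $x:=Wu_\tau$, $y_i:=|x_i|$ and $\bar y_i:=\max\{y_i,\tau\}$. By (5), $b_i=x_i/\bar y_i$. Define

$$m_i:=y_i^2\,\bar y_i^{-1-\delta},\qquad M:=\sum\nolimits'_{y_i\le1}m_i,\qquad M_0:=\sum\nolimits'_{y_i\le1}b_ix_i.$$

Note that $M<\infty$ because $x\in\ell_2$. Lemma 3 with $z=0$, the bound $\mu(\Omega)\le s$ and (8) give

$$\|W^*b\|^2+M_0+N_1(x)\le Cs.\tag{15}$$

2. From (10) and $A\ge1$ we get

$$\sum\nolimits'|b_i|\min\{y_i,t\}\le\tfrac t4\|W^*b\|^2+3A\,tN_t(x).\tag{16}$$

We multiply by $t^{-1-\delta}$ and integrate over $[\tau,1]$. On the left, an index with $y_i\le1$ contributes at least

$$|b_i|y_i\int_{\bar y_i}^1t^{-1-\delta}\,dt=\frac{m_i-b_ix_i}{\delta}.$$

On the right we use $\delta\le(1-q)/2$. If $y_i\le1$, splitting the integral at $\bar y_i$ gives

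$$\int_\tau^1\omega(y_i/t)\,t^{-\delta}\,dt\le\frac{m_i}{1-q-\delta}+\frac{m_i}{1+\delta}\le\frac{3m_i}{1-q}.$$

Here the first part is present only if $y_i>\tau$, in which case $m_i=y_i^{1-\delta}$. If $y_i>1$, the same integral is at most $2\omega(y_i)/(1-q)$. Altogether,

$$\frac{M-M_0}{\delta}\le\tfrac12\|W^*b\|^2+\frac{9A}{1-q}\big(M+N_1(x)\big).$$

Since $9A/(1-q)=1/(2\delta)$, we can absorb $M$ on the left. By (15),

$$M\le2M_0+N_1(x)+\delta\|W^*b\|^2\le Cs.$$

3. For $y_i\le1$ we have $\tau b_i^2\le\tau^\delta m_i$, and the remaining indices have measure at most $N_1(x)$. This proves (14). Letting $\tau\to0$ in $M+N_1(x)\le Cs$, Fatou's lemma gives (13). For the $\ell_p$ bound, use in addition that $|\hat d_i|^p\le\hat d_i^2$ if $|\hat d_i|>1$, and that $\|\hat u\|\le\|f\|$. ∎

### 2.4 Convergence rates

**Theorem 2 (Dimension-Free Convergence)** *Under the assumptions of Theorem 1, the following holds for all $k\ge1$:*

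i) $\ \frac12\|u^{(k)}-\hat u\|^2\le e_k\le C\lambda^2s\,k^{-\delta}$,

ii) $\ \|f-u^{(k)}\|^2+\lambda\|d^{(k)}-d^{(1)}\|_1\le C\lambda^2s$,

iii) $\ \mathcal F(u^{(k)})-\mathcal F(\hat u)\le C\lambda^2s\,k^{-(1-q)\delta}$.

**Proof:** i) By (6) and (14), $\varphi(\tau)\le Cs\tau^\delta$. Now apply (2) and (4).

ii) Since $\eta_1^2\le s$, Lemma 1 gives

$$\eta_k^2\le Cs\,k^{-1-\delta},\qquad\|b^{(k)}\|_2^2\le Cs\,k^{1-\delta}.$$

We have $d^{(k)}=Wu^{(k)}+z$ with $z:=Qd^{(k)}=Q(b^{(k-1)}-b^{(k)})$, so that $\|z\|_2\le\eta_k$. Moreover, $b_i^{(k)}=\operatorname{sgn}d_i^{(k)}$ on the support of $d^{(k)}$. Thus (12) yields

$$\|f-u^{(k)}\|^2+\sum\nolimits'_{i\notin\Omega}|d_i^{(k)}|\le Cs.$$

The vector $d^{(1)}=S_1Wf$ is supported in $\Omega$. On $\Omega$ we estimate $d^{(k)}-d^{(1)}$ by (11) and the Cauchy-Schwarz inequality.

iii) The support of $d^{(k)}-d^{(1)}$ has measure at most $\|b^{(k)}\|_2^2+s$. By ii), Hölder's inequality and $\|d^{(1)}\|_q^q\le s$, it follows that

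$$\|d^{(k)}\|_q^q\le Cs\,k^{(1-\delta)(1-q)}.$$

Since $1-\theta=(1-q)\theta$ and $2\theta\ge1$, inequality (9) gives $\|z\|_1\le Cs\,k^{-(1-q)\delta}$. Finally, $u^{(k)}$ minimizes the minorant $\frac12\|u-f\|^2+\langle b^{(k)},Wu\rangle$ of $\mathcal F$. Hence

$$\mathcal F(u^{(k)})-\mathcal F(\hat u)\le\|Wu^{(k)}\|_1-\langle b^{(k)},Wu^{(k)}\rangle\le2\|z\|_1.\qquad∎$$

### 2.5 The size of the exponent

Slowly decaying coefficients force slow convergence. To make this precise, let $\sigma(x,n)$ be the infimum of $\sum'_{i\notin S}|x_i|$ over all sets with $\mu(S)\le n$. For $\lambda=1$ and $b\in B$, the set $\{|b_i|>\frac12\}$ has measure at most $4\|b\|_2^2$. Therefore

$$\|x\|_1-\langle b,x\rangle\ge\tfrac12\,\sigma(x,4\|b\|_2^2),\qquad x\in\ell_1.\tag{17}$$

**Theorem 3** *Let $m>36$ be an integer and $A:=3\sqrt m$. There is a union of two orthonormal bases which is $(q,A)$-localized for every $q\in[0,1)$, and there is an $f$, such that for $\lambda=1$:*

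i) *$W\hat u\notin\ell_p$ for $0<p\le1-18/A$,*

ii) *$e_k$ is not $O(k^{-\alpha})$ for any $\alpha>18/A$.*

**Proof:** 1. Let $\mathcal T$ be the infinite binary tree with root $o$ and depth function $|v|$, and let $H:=\ell_2(\mathcal T)\otimes\mathbb R^m$. Put $a:=\frac12(1-3/\sqrt m)$ and $\nu:=\sqrt{1+2a^2}$. On the block formed by a node $v$ and its two children, consider the orthonormal vectors

$$h_v:=\frac{(1,a,a)}{\nu},\qquad g_v:=\frac{(2a,-1,-1)}{\sqrt2\,\nu},\qquad g'_v:=\frac{(0,1,-1)}{\sqrt2}.$$

Let $(\epsilon_j)$ be the standard basis of $\mathbb R^m$ and $(\zeta_j)$ an orthonormal basis with $\sum_j\zeta_j=\sqrt m\,\epsilon_1$. We attach to $v$ the $3m$ vectors

$$h_v\otimes\epsilon_j,\qquad g'_v\otimes\epsilon_j,\qquad g_v\otimes\zeta_j.$$

The nodes of even depth give one orthonormal basis of $H$. Those of odd depth, together with the vectors $\mathbf 1_o\otimes\epsilon_j$, give a second one.

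Each vector is orthogonal to all but at most $9m$ vectors of the other basis. By Hölder's inequality, $\|W\psi_i\|_q^q\le\frac12(1+(9m)^{1-q/2})\le A^{2-q}$.

2. Let $u:=\sum_va^{|v|}\mathbf 1_v\otimes\epsilon_1$. Its only nonzero coefficients are $\nu a^{|v|}$ for $h_v\otimes\epsilon_1$ and $1$ for $\mathbf 1_o\otimes\epsilon_1$. They are summable since $2a<1$.

Define $b_i:=1$ at these indices, $b_i:=\beta:=\sqrt2(1+a)/3<1$ for all $g_v\otimes\zeta_j$, and $b_i:=0$ otherwise. A direct computation gives

$$h_v+\sqrt m\,\beta g_v=\frac{\nu}{1-2a}\,(1,-1,-1).$$

If $\|Wy\|_1<\infty$, then $y$ has absolutely summable entries, and the sum over $v$ telescopes:

$$\sum\nolimits'b_i(Wy)_i=\langle\xi,y\rangle,\qquad\xi:=\tfrac12\Big(1+\frac\nu{1-2a}\Big)\mathbf 1_o\otimes\epsilon_1.$$

Thus $\langle\xi,y\rangle\le\|Wy\|_1$ for all $y$, with equality for $y=u$. In other words, $\xi$ is a subgradient of $\|W\cdot\|_1$ at $u$, and $\hat u=u$ for $f:=u+\xi$.

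3. Define $p_0$ by $2a^{p_0}=1$. Then $W\hat u\in\ell_p$ if and only if $p>p_0$, and

$$1-p_0\le-\log_2(1-3/\sqrt m)\le6/\sqrt m=18/A.$$

This proves i).

Considering the first depth $j$ with $2^j\ge4n$, we see that $\sigma(W\hat u,n)\ge c\,n^{1-1/p_0}$ for $n\ge1$ and some $c>0$. Suppose that $e_k=O(k^{-\alpha})$, where we may assume $\alpha<1$. By (2), (17) and Lemma 1,

$$k^{-\alpha}\ge c'\,k^{-(1-\alpha)(1/p_0-1)}\qquad\text{for all }k\ge1.$$

This is only possible if $\alpha\le1-p_0$. ∎

Hence, for fixed $q$, the best exponent in Theorem 1 and in the bound for $e_k$ is of exact order $1/A$.

*Remark 1* The restriction $q<1$ is necessary. Take $H=\mathbb R$, $L=1$ and a unit vector $(\psi_i)\in\ell_1$ which lies in no $\ell_p$ with $p<1$. The rows of the Gram matrix are bounded in $\ell_1$, but for large $f$ the sequence $W\hat u$ is a nonzero multiple of $(\psi_i)$.

## 3 Application to image denoising

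### 3.1 A fixed number of levels

Let $H$ consist of periodic $n\times n$ images or of square summable images on $\mathbb Z^2$. Let $L=1$, and let $W$ with $W^*W=I$ consist of $m$ convolutions whose filters are supported in a $w\times w$ square. This covers undecimated wavelet transforms up to a fixed level, including the Haar transform. As in (Setzer 2011, Section 3.1), the same threshold is applied to all channels.

Such a frame is $(0,A)$-localized with $A^2=m(2w-1)^2$, so Section 2 applies. In contrast to the tree above, neighborhoods now grow only quadratically. We exploit this by the hole-filling technique of Widman (1971).

**Theorem 4** *For such a filter bank there is a constant $C=C(m,w)$ with*

$$\tfrac12\|u^{(k)}-\hat u\|^2\le e_k\le C\lambda^2s\,\frac{\log^2(2k)}{k},\qquad k\ge1.$$

**Proof:** Fix $0<\tau\le1$ and put $c:=Wf$, $b:=b_\tau$ and $x:=Wu_\tau$. Let $\Omega_R$ consist of all indices whose pixel has maximum-norm distance at most $Rw$ from the pixel of some index with $|c_i|>\frac12$. Then $\#\Omega_R\le Cs(R+1)^2$. Define

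$$h_R:=\sum_{i\notin\Omega_R}b_ix_i.$$

By Lemma 3, $h_0\le Cs$.

For $R\ge1$, let $\chi$ be the indicator function of the complement of $\Omega_R$, so that $h_R=\langle b,\chi x\rangle$. Since $Pb=c-x$, we have

$$\langle b,P\chi x\rangle\le\langle c,\chi x\rangle\le\tfrac12h_R+\tfrac\tau2s.$$

In the last step we used that, for $i\notin\Omega_R$, the number $|c_ix_i|$ is at most $\frac12|x_i|=\frac12b_ix_i$ if $|x_i|\ge\tau$, and at most $\frac12b_ix_i+\frac\tau2c_i^2$ otherwise.

Next, $Px=x$ implies

$$(Q\chi x)_i=\sum_jP_{ij}(\chi_i-\chi_j)x_j.$$

Only pairs $i,j\in\Omega_{R+1}\setminus\Omega_{R-1}$ contribute. By (5), $|b_i|$ is a nondecreasing function of $|x_i|$, whence $|b_i||x_j|\le b_ix_i+b_jx_j$. Since the rows of $P$ have $\ell_1$ norm at most $A$, it follows that

$$\langle b,Q\chi x\rangle\le2A(h_{R-1}-h_{R+1}).$$

Adding both estimates and using $h_{R+1}\le h_R$, we arrive at

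$$h_{R+1}-\tau s\le\frac{4A}{4A+1}\,(h_{R-1}-\tau s).$$

Thus $h_R\le2\tau s$ for some $R\le C\log(2/\tau)$. As $\tau b_i^2\le b_ix_i$, we conclude that

$$\|b_\tau\|_2^2\le\#\Omega_R+2s\le Cs\log^2(2/\tau).$$

The assertion follows from (2), (4) and (6). ∎

### 3.2 Besov-norm regularization

We now use all levels. Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and wavelet of class $C^{1,\gamma}$, $0<\gamma\le1$, where $\psi$ has exactly $r\ge2$ vanishing moments. Daubechies wavelets of sufficiently high order are examples. From the bivariate tensor product basis we form two frames.

- The *continuous frame* consists of $L$ arbitrary translates of this basis of $H=L_2(\mathbb R^2)$. Here $\|Wu\|_1$ is an equivalent homogeneous $B^1_{1,1}$ norm.
- The *discrete frame* consists of all $L=n^2$ cyclic shifts of the periodized basis of the approximation space $H=V_J$, $n=2^J$. We identify $V_J$ with the periodic $n\times n$ images. After merging repeated vectors, this is the fully undecimated transform with level-dependent thresholds.

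**Proposition 1** *Let $2/(2+\gamma)<q<1$. Both frames are $(q,A)$-localized with a constant $A$ depending only on $q$ and the wavelet. Hence Theorems 1 and 2 hold uniformly in the translates, their number and the resolution.*

**Proof:** Consider two arbitrarily translated wavelets whose levels differ by $j\ge0$. Subtracting the linear Taylor polynomial of the coarser one shows that their inner product is at most $C2^{-(2+\gamma)j}$ in absolute value. A given wavelet overlaps at most $C4^j$ elements of a translated basis at level distance $j$. The series $\sum_j4^j2^{-(2+\gamma)qj}$ converges, which proves (7) for the continuous frame.

Periodization only adds up inner products and thus does not increase the sum of their $q$-th powers. The constant function is orthogonal to all periodized wavelets. ∎

For the discrete frame, the classical rate $O(1/k)$ holds at each fixed resolution. It cannot hold uniformly.

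**Proposition 2** *Let $\lambda=1$. If the discrete frames satisfy $e_k\le C\|f\|^2k^{-\alpha}$ with one constant $C$ for all $J$, $f$ and $k\geq1$, then $\alpha\le(r-1)/(r+1)$.*

**Proof:** See Appendix.

*Remark 2* Our bounds for $\varphi$ carry over to multistep methods. FISTA applied to $\mathcal E$ and started at zero has dual error at most $C\varphi(k^{-2})$, see (Chambolle and Tovey 2022, Eq. (14)). This gives $C\lambda^2s\,k^{-2\delta}$ for localized frames and $C\lambda^2s\,k^{-2}\log^2(2k)$ in the setting of Theorem 4.

### 3.3 Total variation regularization

Let $|u|_{BV}$ denote the total variation and

$$\mathcal G(u):=\tfrac12\|u-f\|^2+\lambda|u|_{BV},\qquad\mathcal G^*:=\inf_{v\in BV(\mathbb R^2)}\mathcal G(v).$$

Since $BV\not\subset B^1_{1,1}$, the minimum of (1) is not bounded by a multiple of $\mathcal G^*$. Equivalence of Besov norms alone therefore does not transfer the near minimizer property from a basis to a frame.

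We use two known facts about the coefficients $c_I$ of $v\in BV(\mathbb R^2)$ in one basis $(\psi_I)$ of the above type:

- (F1) $\#\{I:|c_I|>t\}\le C|v|_{BV}/t$ for all $t>0$, see (Cohen et al 1999, 2003).
- (F2) If $\Gamma$ is the index set of any finite number of the largest values of $|c_I|\,|\psi_I|_{BV}$, then $|\sum_{I\in\Gamma}c_I\psi_I|_{BV}\le C|v|_{BV}$, see (Bechler et al 2007).

**Theorem 5 (Near Minimizers)** *For the continuous frame there is a constant $C$, depending only on the wavelet, such that for all $f\in L_2(\mathbb R^2)$, $\lambda>0$ and $k\ge1$*

$$\mathcal G(\hat u)\le C\mathcal G^*,\qquad\mathcal G(u^{(k)})\le C\mathcal G^*,\qquad\|u^{(k)}-\hat u\|^2\le C\mathcal G^*k^{-\delta}.$$

*Here $\delta>0$ is the exponent of Theorem 1 for $q:=(4+\gamma)/(4+2\gamma)$.*

**Proof:** Fix $v\in BV(\mathbb R^2)$. By (F1) and $q<1$,

$$N_1(Wv)\le C|v|_{BV}\int_0^\infty\frac{\omega'(t)}t\,dt\le C|v|_{BV}.$$

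Then (8) gives $s\le C\mathcal G(v)$, and the last assertion follows from Theorem 2 i).

In two dimensions, $|\psi_I|_{BV}$ takes at most three values. Let $\kappa$ be the largest one. Then $|W^*y|_{BV}\le\kappa\|y\|_1$ for all $y\in\ell_1$.

In each basis we apply (F2) to $\Gamma:=\{I:|c_I|\,|\psi_I|_{BV}>\kappa\}$. The sequences $c\mathbf 1_\Gamma$ and $S_1c$ differ only where $|c_I|>1$, and there by a bounded amount. Using (F1) and averaging over the translates, we get

$$|W^*S_1Wv|_{BV}\le C|v|_{BV}.$$

The sequence $d^{(1)}-S_1Wv$ has $\ell_2$ norm at most $\|f-v\|$, and its support has measure at most $s+N_1(Wv)$. Its $\ell_1$ norm is therefore at most $C\mathcal G(v)$. With Theorem 2 ii) we obtain

$$|u^{(k)}|_{BV}\le\kappa\|d^{(k)}-d^{(1)}\|_1+\kappa\|d^{(1)}-S_1Wv\|_1+|W^*S_1Wv|_{BV}\le C\mathcal G(v)$$

as well as $\|f-u^{(k)}\|^2\le C\mathcal G(v)$. Taking the infimum over $v$ proves the second assertion. The first one follows by lower semicontinuity. ∎

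*Remark 3* For a single basis no smoothness is needed (Cohen et al 1999), but for frames it cannot simply be dropped. Take the Haar basis of $L_2(\mathbb R^2)$ and its translate by $(\frac13,\frac13)$.

If $\|Wu\|_1<\infty$, both expansions of $u$ converge absolutely in total variation. So the gradient of $u$ is absolutely continuous with respect to length on the dyadic grid lines, and also with respect to length on their translates. The two families of lines meet in a countable set, whence $u=0$.

Consequently, $\hat u=0$ for all $f$ and $\lambda$. Now let $f\neq0$ and $\lambda\to0$. Then $\mathcal G^*\to0$, so $\hat u$ is not a near minimizer. Moreover, $\|u^{(k)}-f\|\le k\|T_\lambda Wf\|_2\to0$ for every fixed $k$, so there is no convergence rate which is uniform in $\lambda$.

## 4 Conclusions

For localized Parseval frames, the exact sparsity of wavelet shrinkage is replaced by summability with an exponent below one. This gives dimension-free rates for iterated frame shrinkage. For translates of a smooth wavelet basis on $\mathbb R^2$, the link to total variation denoising is preserved along the whole iteration.

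Theorem 1 also applies to other data terms. Any minimizer $\hat u$ of $g(u)+\lambda\|Wu\|_1$ with convex differentiable $g$ solves (1) for $f=\hat u-\nabla g(\hat u)$. In particular, the solutions of the corresponding deblurring problem have coefficients in $\ell_{1-\delta}$.

We have not determined the best exponent for an individual wavelet, which lies between $\delta$ and $(r-1)/(r+1)$. It also remains open whether the logarithmic factor in Theorem 4 is needed.

## Appendix: Proof of Proposition 2

We may assume $0<\alpha<1$. Fix an odd integer $K\ge3$. All constants may depend on $K$ and the wavelet, but not on $J$.

1. Let $v$ be the 1-periodic function with mean zero and $v^{(r)}(t)=\sin^K(2\pi t)$. Let $u$ be the orthogonal projection of $v(x_1)$ onto $V_J$. Only the periodizations of

$$2^j\psi(2^j(x_1-t_1))\,\phi(2^j(x_2-t_2)),\qquad0\le j<J,\quad t\in2^{-J}\mathbb Z^2/\mathbb Z^2,$$

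give nonzero coefficients. Each pair $(j,t)$ has total weight $4^j/n^2$. Integrating by parts $r$ times, we find the coefficient

$$2^{-j(r+1)}\int\sin^K\!\big(2\pi(t_1+2^{-j}y)\big)\,\vartheta(y)\,dy,$$

where $\vartheta$ is compactly supported and $\int\vartheta=\frac1{r!}\int y^r\psi(y)\,dy\ne0$. Replacing $\psi$ by $-\psi$ if necessary, we assume $\int\vartheta>0$.

Let $D(t_1)$ be the distance of $t_1$ from $\frac12\mathbb Z$. There is a constant $C_1$ such that, for $D(t_1)\ge C_12^{-j}$, the quotient of the above integral and $\sin^K(2\pi t_1)$ is at least $\frac12\int\vartheta$. At every sufficiently high level $j<J$, the coefficients with $D(t_1)\ge\frac18$ thus have size at least $c2^{-j(r+1)}$ and measure at least $4^j/2$. Choosing the first such level with $4^j\ge4m$, we obtain

$$\sigma(Wu,m)\ge c\,m^{-(r-1)/2}\tag{18}$$

for $m\ge1$ and all $J$ which are large enough in terms of $m$.

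2. Let $\varepsilon=2^{-j_0}$ be small. Choose a smooth 1-periodic function $\beta$ with $|\beta|\le1$ and $|\beta^{(r)}|\le C\varepsilon^{-r}$ which equals $\operatorname{sgn}\sin(2\pi t_1)$ for $D(t_1)\ge C_1\varepsilon$. For the above frame vectors, set $b_i:=\operatorname{sgn}(Wu)_i$ if $j<j_0$ and $b_i:=\beta(t_1)$ if $j\ge j_0$. Set $b_i:=0$ for all other frame vectors.

Then $b_i(Wu)_i=|(Wu)_i|$ unless $j\ge j_0$ and $D(t_1)<C_1\varepsilon$. In that case the coefficient is at most $C2^{-j(r+1)}\varepsilon^K$ in absolute value. Since $r\ge2$, summation gives

$$\|Wu\|_1-\langle b,Wu\rangle\le C\varepsilon^K.\tag{19}$$

The levels $j<j_0$ contribute at most $C/\varepsilon$ to $\|W^*b\|$. A level $j\ge j_0$ contributes the function

$$\frac{4^j}{n^2}\sum_{t\in2^{-J}\mathbb Z^2}\beta(t_1)\,2^j\psi(2^j(x_1-t_1))\,\phi(2^j(x_2-t_2)).$$

The Fourier transform of $\psi$ vanishes to order $r$ on $4\pi\mathbb Z$, and $j<J$. By Poisson summation, the sum over $t_1$ therefore annihilates polynomials of degree less than $r$. Expanding $\beta$ at $x_1$ bounds the displayed function by $C2^j2^{-(j-j_0)r}$. Summing over $j\geq j_0$, we see that $f:=u+W^*b$ satisfies $\|f\|\le C/\varepsilon$.

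3. We run the algorithm for this $f$. Since $b\in B$, we have $\|\hat u\|\le\|u\|$. Together with (17) and (19), this gives

$$e_k\ge\langle u,u^{(k)}-u\rangle=\langle Wu,b-b^{(k)}\rangle\ge\tfrac12\sigma(Wu,4\|b^{(k)}\|_2^2)-C\varepsilon^K.$$

Given a large $k$, choose $\varepsilon$ within a factor of two of $k^{-1/K}$. The hypothesis and Lemma 1 yield

$$e_k\le Ck^{2/K-\alpha},\qquad\|b^{(k)}\|_2^2\le Ck^{1-\alpha+2/K}.$$

Taking $J$ large and using (18), we obtain

$$k^{-(1-\alpha+2/K)(r-1)/2}\le C\big(k^{2/K-\alpha}+k^{-1}\big).$$

Letting first $k\to\infty$ and then $K\to\infty$ gives $\alpha\le(1-\alpha)(r-1)/2$, i.e., $\alpha\le(r-1)/(r+1)$. ∎
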